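# An Elementary Proof of the Likelihood Bound for Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Durkan, Murray and Ermon showed that the KL divergence from the data to a score-based diffusion model is at most the likelihood-weighted score matching loss plus a prior mismatch term. Existing proofs of the general statement either change measure on path space or rely on the regularity of the model's density. We give a short proof that does neither. It transports a bounded test function through the sampler, applies Itô's formula to its logarithm along the forward process, and completes a square. The argument needs no time-reversal theorem, no Girsanov theorem and no model density. It proves the full statement from a subset of the original assumptions.

## 1 Introduction

Score-based diffusion models [13, 20, 22] corrupt data with a stochastic differential equation (SDE) and generate samples with a second SDE, whose drift is learned by score matching [15]. The link between this training procedure and maximum likelihood is the main theorem of Song, Durkan, Murray and Ermon [21, Theorem 1]. When the score matching losses are weighted by the squared diffusion coefficient, they control the KL divergence from the data to the model.

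The original proof identifies the time reversal of the forward diffusion [2, 12] and compares two path measures by Girsanov's theorem. The main alternative differentiates the KL divergence between two solutions of Fokker–Planck equations [1, 5]. That calculation is brief, but it involves the logarithm of the model's density. Justifying it takes either extra hypotheses on that unknown density [16, 19] or substantial parabolic theory [4].

We avoid both difficulties by writing the KL divergence as a supremum over bounded test functions and treating one test function at a time. The only logarithm we differentiate is that of a function bounded away from zero and infinity, with bounded derivatives. The theorem then reduces to a three-line calculation, which is valid as it stands for smooth drifts and extends to Lipschitz drifts by mollification.

This use of duality comes from large deviations theory [7, 8]. Our contribution is to show that, applied directly to the forward process, it gives a complete and elementary proof of the likelihood bound. The proof does not use Novikov's condition, the tail condition, or the growth and Lipschitz conditions on the true score assumed in [21].

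## 2 Score-based diffusion models

### 2.1 Adding noise with a forward SDE

Let $p$ be the data distribution on $\mathbb R^D$. The forward process solves

$$
dX_t=f(X_t,t)\,dt+g(t)\,dW_t,\qquad X_0\sim p,\qquad t\in[0,T]. \tag{1}
$$

We write $p_t$ for the law of $X_t$ and for its density. The field $\nabla\log p_t$ is the score.

### 2.2 Sampling with a learned score

A score model $s_\theta(x,t)$ and a prior $\pi$ define a sampler that runs from time $T$ down to time $0$:

$$
dY_t=b(Y_t,t)\,dt+g(t)\,d\bar W_t,\qquad Y_T\sim\pi,\qquad b:=f-g^2s_\theta. \tag{2}
$$

Here $\bar W$ is a Brownian motion in reverse time. The model distribution $p_\theta^{\rm SDE}$ is the law of $Y_0$. Equation (2) is only a definition, and we assume no relation between the processes $X$ and $Y$. The score matching loss with likelihood weighting is

$$
\mathcal J_{\rm SM}(\theta;g^2):=\frac12\int_0^T g(t)^2\,\mathbb E_{p_t}\big|\nabla\log p_t-s_\theta(\cdot,t)\big|^2\,dt. \tag{3}
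$$

## 3 Bounding the KL divergence with test functions

The only property of the KL divergence that we need is the Donsker–Varadhan formula [10, Lemma 1.4.3]. For probability measures $\mu,\nu$ on $\mathbb R^D$,

$$
D_{\rm KL}(\mu\,\|\,\nu)=\sup_\varphi\big\{\mathbb E_\mu[\varphi]-\log\mathbb E_\nu[e^\varphi]\big\}, \tag{4}
$$

where $\varphi$ ranges over bounded measurable functions. The supremum over $C_c^\infty$ is the same, because each such $\varphi$ is the $(\mu+\nu)$-almost everywhere limit of a uniformly bounded sequence in $C_c^\infty$.

### 3.1 Transporting a test function through the sampler

**Theorem 1.** *Under assumptions (a)–(d) of Appendix A, and in particular under the assumptions of [21],*

$$
D_{\rm KL}(p\,\|\,p_\theta^{\rm SDE})\le \mathcal J_{\rm SM}(\theta;g^2)+D_{\rm KL}(p_T\,\|\,\pi). \tag{5}
$$

*Sketch of proof.* Fix $\varphi\in C_c^\infty$ and set $\psi(x,t):=\log\mathbb E[e^{\varphi(Y_0)}\mid Y_t=x]$. Then

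$$
\begin{aligned}
\frac{d}{dt}\,\mathbb E\,\psi(X_t,t)
&=g^2\,\mathbb E_{p_t}\big[s_\theta\cdot\nabla\psi+\Delta\psi+\tfrac12|\nabla\psi|^2\big]\\
&=g^2\,\mathbb E_{p_t}\big[(s_\theta-\nabla\log p_t)\cdot\nabla\psi+\tfrac12|\nabla\psi|^2\big]\\
&\ge-\tfrac12g^2\,\mathbb E_{p_t}|s_\theta-\nabla\log p_t|^2 .
\end{aligned} \tag{6}
$$

The first line is Itô's formula combined with the sampler's backward equation. The second is integration by parts, and the third completes a square. Integrating in time and applying (4) at time $T$ gives

$$
\mathbb E_p[\varphi]\le\mathcal J_{\rm SM}+\mathbb E_{p_T}[\psi(\cdot,T)]
\le\mathcal J_{\rm SM}+D_{\rm KL}(p_T\,\|\,\pi)+\log\mathbb E\,e^{\varphi(Y_0)}.
$$

Since $\varphi$ is arbitrary, (4) yields (5). Appendix A contains the complete proof. ∎

Adding the differential entropy of $p$, when it is finite, to both sides of (5) gives the bound on the expected negative log-likelihood that motivates likelihood weighting in [21]. The correctness of the ideal sampler, which the original proof takes as an input, is now a consequence.

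**Corollary 1.** *In the setting of Theorem 1, if $\pi=p_T$ and $s_\theta(\cdot,t)=\nabla\log p_t$ for almost every $t$, then $p_\theta^{\rm SDE}=p$.*

Indeed, the right side of (5) vanishes.

### 3.2 Comparing with existing proofs

Table 1 lists what each route to (5) requires.

**Table 1.** Ingredients beyond basic Itô calculus.

| Approach | Tools | Information needed on the model's density |
|---|---|---|
| Path measures [21] | Time-reversal theorem; Girsanov's theorem; chain rule and data processing on path space | None |
| Evidence lower bound [3, 14] | Feynman–Kac and Girsanov, or a verification theorem; then an entropy identity for $p_t$ | Classical solution of its Fokker–Planck equation, with growth conditions |
| Differentiating the KL divergence [1, 5, 16, 19] | Two Fokker–Planck equations; differentiation and integration by parts of an unbounded log-density ratio | Positivity, smoothness and tail control, or the theory of [4] |
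| This paper | Formula (4); the backward equation for a smooth drift; mollification | None |

The third approach is the shortest earlier argument we know. As a formal calculation it is about as long as (6), which can be viewed as its dual. The difference lies in what it takes to turn each calculation into a proof.

Ref. [16] assumes that the model's densities are positive and $C^{2,1}$, that their scores grow at most linearly, and that certain expressions in the density ratio are integrable. Ref. [19] assumes two-sided Gaussian bounds and polynomially growing scores, and notes that deriving these from the coefficients and the prior is a nontrivial problem. These hypotheses on the model are absent from the theorem of [21]. Alternatively, one can invoke the entropy estimate of [4], as in [9], but the analytic work is then contained in that estimate.

In (6), the bounded function $\psi$ takes the place of the log-density ratio. It inherits its regularity from $\varphi$ through the smooth dependence of an ODE on its initial value, so no parabolic estimate is needed.

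### 3.3 Related work

The logarithmic, or Hopf–Cole, transform of a backward equation is a classical device in stochastic control [11]. Dawson and Gärtner [7] use such logarithms as test functions to compare entropic and action-type expressions for a large deviations rate function. The closest method we know is that of Duong, Lamacz, Peletier and Sharma [8, Theorem 2.3]. They combine (4) with a Hopf–Cole transform to bound the entropy relative to the equilibrium of a Vlasov–Fokker–Planck equation. Our proof adapts this mechanism to a sampler and a noising process that run in opposite time directions.

For diffusion models, Ref. [17] transports test functions with the backward equation to obtain total variation and Wasserstein bounds. Those bounds need quantitative gradient estimates, whereas the size of $\nabla\psi$ drops out of (6). Ref. [3] applies the Hopf–Cole transform to the model's density rather than to a bounded test function. The integration by parts in (6) is the one underlying score matching [15].

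Ref. [18] gives an elementary discrete-time analysis for processes with a Gaussian convolution structure, which does not cover a general drift $f$. Novikov's condition can also be avoided within the Girsanov approach, at the cost of an additional localization argument [6].

## 4 Conclusion

The likelihood bound for score-based diffusion models follows from testing the KL divergence against one bounded function at a time. The logarithm of the transported test function produces the term $\frac12g^2|\nabla\psi|^2$, and completing the square against it leaves exactly the score matching loss with weight $g^2$.

**Limitations.** We treat the main theorem of [21] and do not reprove its equality case or its bounds for individual datapoints. Our argument concerns marginals, so it does not identify the right side of (5) as a KL divergence between path measures. Like the original theorem, it gives no likelihood guarantee for the probability flow ODE.

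## A Proofs

**Notations.** The operators $\nabla$ and $\Delta$ act on $x$. We abbreviate $s_\theta$ to $s$ and write $\mathcal J(s)$ for the loss (3).

To make (2) explicit, let $N_t=\int_0^tg\,dB$ for a Brownian motion $B$. The sampler started from $x$ at time $t$ is the continuous solution of

$$
Y_r^{x,t}=x-\int_r^tb(Y_\tau^{x,t},\tau)\,d\tau-(N_t-N_r),\qquad 0\le r\le t. \tag{7}
$$

For each path of $N$, this is an ordinary integral equation with a Lipschitz field, so it has a unique solution. The process in (2) is $Y_r=Y_r^{\xi,T}$, with $\xi\sim\pi$ independent of $N$.

We call $b$ *regular* if it is smooth on $\mathbb R^D\times[0,T]$ and each of its $x$-derivatives of order at least one is bounded.

**Assumptions.** All vector fields are jointly measurable in $(x,t)$, and $\pi$ is any probability measure.

- (a) $p$ has a finite second moment.
- (b) $g$ is continuous and nowhere zero on $[0,T]$.
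- (c) For some $C$ and all $t$, the fields $f(\cdot,t)$ and $s(\cdot,t)$ are $C$-Lipschitz and bounded in norm by $C(1+|x|)$.
- (d) The score exists: for almost every $t$, the law $p_t$ has a density whose weak gradient is $p_t\nabla\log p_t$.

In the numbering of [21, Appendix A], (a) is part of (i), (b) is (v), and (c) is contained in (iii), (iv), (ix) and (x). Assumption (d) is presupposed by (vi)–(viii). Under (a)–(c), the standard moment estimate for (1) gives $\sup_t\mathbb E|X_t|^2<\infty$.

Besides (4) and Itô's formula, we use Kolmogorov's backward equation in its textbook setting. For completeness, we prove it after the theorem.

**Lemma 1 (backward equation).** *Let $b$ be regular, and let $h$ be smooth and bounded, with bounded derivatives of every order. Then $u(x,t):=\mathbb E\,h(Y_0^{x,t})$ belongs to $C^{2,1}(\mathbb R^D\times[0,T])$, the functions $u,\nabla u,\nabla^2u$ are bounded, and*

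$$
\partial_tu=-b\cdot\nabla u+\tfrac12g^2\Delta u. \tag{8}
$$

**Theorem 1 (restated).** *Under (a)–(d), $\;D_{\rm KL}(p\,\|\,p_\theta^{\rm SDE})\le\mathcal J(s)+D_{\rm KL}(p_T\,\|\,\pi)$.*

*Proof.* We may assume that the right side is finite. By (4), it suffices to show for each $\varphi\in C_c^\infty$ that

$$
\mathbb E_p[\varphi]-\log\mathbb E\,e^{\varphi(Y_0)}\le\mathcal J(s)+D_{\rm KL}(p_T\,\|\,\pi). \tag{9}
$$

*Step 1: regular drift.* Suppose that $b$ is regular. Apply Lemma 1 with $h=e^\varphi$ and put $\psi:=\log u$, so that $\psi(\cdot,0)=\varphi$. Since $u\ge e^{-\|\varphi\|_\infty}$, the function $\psi$ is $C^{2,1}$ and $\psi,\nabla\psi,\nabla^2\psi$ are bounded. Dividing (8) by $u$ gives

$$
\partial_t\psi=-b\cdot\nabla\psi+\tfrac12g^2\big(\Delta\psi+|\nabla\psi|^2\big).
$$

Apply Itô's formula to $\psi(X_t,t)$. The stochastic integral has a bounded integrand and hence mean zero. The remaining integrands are $O(1+|X_t|)$, so we may take expectations. Using $f-b=g^2s$, we obtain

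$$
\begin{aligned}
\mathbb E_{p_T}[\psi(\cdot,T)]-\mathbb E_p[\varphi]
&=\int_0^T\mathbb E_{p_t}\big[\partial_t\psi+f\cdot\nabla\psi+\tfrac12g^2\Delta\psi\big]\,dt\\
&=\int_0^Tg^2\,\mathbb E_{p_t}\big[s\cdot\nabla\psi+\Delta\psi+\tfrac12|\nabla\psi|^2\big]\,dt .
\end{aligned} \tag{10}
$$

Because $\mathcal J(s)<\infty$ and $s(\cdot,t)\in L^2(p_t)$, the score lies in $L^2(p_t)$ for almost every $t$. For these $t$, the field $p_t\nabla\psi$ and its weak divergence $p_t(\Delta\psi+\nabla\log p_t\cdot\nabla\psi)$ are both integrable. The divergence therefore integrates to zero, as one sees by testing against a cutoff $\chi(x/R)$ and letting $R\to\infty$. Thus

$$
\mathbb E_{p_t}[\Delta\psi]=-\mathbb E_{p_t}[\nabla\log p_t\cdot\nabla\psi].
$$

Substitute this into (10) and use $a\cdot v+\frac12|v|^2\ge-\frac12|a|^2$ with $a=s-\nabla\log p_t$ and $v=\nabla\psi$. The result is

$$
\mathbb E_p[\varphi]\le\mathcal J(s)+\mathbb E_{p_T}[\psi(\cdot,T)].
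$$

Finally, (4) applied to the bounded function $\psi(\cdot,T)$ gives

$$
\mathbb E_{p_T}[\psi(\cdot,T)]\le D_{\rm KL}(p_T\,\|\,\pi)+\log\mathbb E_\pi[u(\cdot,T)].
$$

Since $\mathbb E_\pi[u(\cdot,T)]=\mathbb E\,e^{\varphi(Y_0)}$, this proves (9).

*Step 2: general drift.* By (b) and (c), there is an $L$ such that $b$ is $L$-Lipschitz in $x$ and $|b|\le L(1+|x|)$. Extend $b$ by zero for $t\notin[0,T]$, and convolve it in $x$ and in $t$ with standard mollifiers of radius $1/n$. The resulting fields $b_n$ are regular, $L$-Lipschitz in $x$, and bounded by $L(2+|x|)$.

For fixed $x$, the function $b_n(x,\cdot)$ is within $L/n$ of the time mollification of $b(x,\cdot)$, so it converges to $b(x,\cdot)$ almost everywhere. Apply this to a countable dense set of $x$ and use the common Lipschitz constant. It follows that, for almost every $t$, $b_n(x,t)\to b(x,t)$ for all $x$.

The score model $s_n:=(f-b_n)/g^2$ satisfies (c), and its sampler $Y^n$ has drift $b_n$. By Step 1, (9) holds for $s_n$ and $Y^n$. It remains to pass to the limit on each side.

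On the right, dominated convergence gives $g(s_n-s)=(b-b_n)/g\to0$ in $L^2(p_t\,dt)$, so $\mathcal J(s_n)\to\mathcal J(s)$. On the left, construct $Y^n$ and $Y$ from the same $\xi$ and $N$. Grönwall's inequality applied to (7) gives

$$
|Y_0^n-Y_0|\le e^{LT}\int_0^T|b_n(Y_t,t)-b(Y_t,t)|\,dt .
$$

Each path of $Y$ is bounded, so this tends to zero by dominated convergence. As $e^\varphi$ is bounded and continuous, $\mathbb E\,e^{\varphi(Y_0^n)}\to\mathbb E\,e^{\varphi(Y_0)}$. Hence (9) holds for $s$. ∎

*Proof of Lemma 1.* For a fixed path of $N$, the function $z_r=Y_r^{x,t}-N_r$ solves the ODE $\dot z_r=b(z_r+N_r,r)$ with $z_t=x-N_t$. Hence $Y_0^{x,t}$ is smooth in $x$, and it and its $x$-derivatives are jointly continuous in $(x,t)$. The equations for these derivatives involve only $x$-derivatives of $b$ of order at least one. Grönwall's inequality therefore bounds them by constants independent of $x$, $t$ and $N$. Differentiating under the expectation shows that $u$ and its $x$-derivatives up to order three are bounded and jointly continuous.

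Fix $x$ and $t<T$, and put $H:=Y_t^{x,t+\delta}-x$ for small $\delta>0$. Uniqueness in (7) and the independence of the increments of $N$ give

$$
u(x,t+\delta)=\mathbb E\,u(x+H,t).
$$

By Grönwall's inequality, $\sup_{t\le r\le t+\delta}|Y_r^{x,t+\delta}-x|$ is $O(\sqrt\delta)$ in $L^3$. Since $b$ is continuous in $t$ and Lipschitz in $x$, equation (7) then gives

$$
H=-\delta\,b(x,t)-(N_{t+\delta}-N_t)+o(\delta)\quad\text{in }L^3 .
$$

Consequently

$$
\mathbb E[H]=-\delta\,b(x,t)+o(\delta),\qquad
\mathbb E[HH^{\mathsf T}]=\delta\,g(t)^2I+o(\delta),\qquad
\mathbb E|H|^3=o(\delta).
$$

A second-order Taylor expansion of $u(\cdot,t)$ at $x$ now yields (8) for the right derivative in $t$. A continuous function with a continuous right derivative is continuously differentiable, which completes the proof. ∎
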